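# THE EXACT PRICE OF FIXED AUDITS AND LINEAR SCORES IN JOINT MEASUREMENT DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An investigator who audits incomplete records can revise the audit rule as data arrive and can process the results nonlinearly. The convex design program of Anonymous (2026) does neither, and its guarantee is an upper bound only. We determine what this restriction costs, for every compact convex class of finite-state laws and every sample size. With fixed action costs, every adaptive procedure can be matched with its worst-case bias multiplied by $\alpha$ and its worst-case variance by $\beta$ if and only if $1/\alpha+1/\beta\le1$. With state-dependent costs, which include sensing within a record, the exact condition is $1/\alpha+2/\sqrt\beta\le1$. The bias–variance program is therefore optimal within the sharp factors $(3+\sqrt5)/2<2.62$ and $9$. A second convex program comes within the same factors of the minimax mean-squared error. Even for one finite channel, this improves the factor $7.02$ of Polyanskiy and Wu. With fixed costs, the factor drops to a sharp $2$ when bias dominates, and it tends to $1$ in every fixed problem.

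## 1 INTRODUCTION

An audit design can be optimal among averaged scores and still be inferior to another use of the same budget. Early records may indicate which measurement is worth buying, and the data may indicate how much the final estimate should be shrunk. An error bound for one class of scores says nothing about these alternatives.

Consider a stored sensor value in $\{-1,1\}$ with unknown mean. There are $n$ records and funds for one audit in expectation. Auditing independently with probability $1/n$ and averaging the best score gives worst-case mean-squared error (MSE) close to $1/2$. Auditing the first record and halving its value gives $1/4$. The question is how large such a gain can become with many channels, an unidentified target, and costs that depend on the record.

Theorem 4 of Anonymous (2026) leaves this question open. It shows that audit probabilities and a loss reconstruction can be optimized together by convex programming, and that the objective bounds the MSE. Its authors point out that it gives no minimax characterization. Their model also excludes adaptive sensing within a record.

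We prove the converse and find its exact constants. Theorem 1 characterizes the bias and variance inflations that let a fixed randomized design reproduce every adaptive procedure. Theorem 3 treats worst-case MSE, where bias and variance are evaluated under the same law. No constant depends on the number of states, the menu, the budget, or the sample size.

**Position relative to prior work.** In Gaussian white noise, affine estimators attain the bias–variance frontier (Low, 1995) and come within $5/4$ of the minimax MSE (Donoho, 1994). Theorem 1 shows that the first property fails for sampled records, and by exactly how much. For a fixed channel, Juditsky & Nemirovski (2009) obtain near-minimax confidence intervals by convex programming. Polyanskiy & Wu (2026) show that an averaged score comes within $(1+\sqrt e)^2\approx7.02$ of the minimax MSE. Our duality argument follows these two papers. For interactive functional estimation over convex classes, Chen et al. (2024) and Chen & Rakhlin (2025) characterize the risk up to logarithmic factors. Appendix A gives a comparison by result.

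## 2 AN ADAPTIVE PASSIVE-AUDIT MODEL

Complete records $U_1,\dots,U_n\in[N]$ are independent with law $p$ in a known compact convex set $\mathcal P\subseteq\Delta_N$. The target is $R_p=g^\top p$ for a known loss vector $g$. Examples are the full simplex and a reference envelope $\{p\in\Delta_N:p\le\kappa p_0\}$.

Each action $a$ in a finite menu $\mathcal A$ has a finite column-stochastic channel $C_a$ and a cost vector $c_a\in[0,\infty)^N$. One action is free. Costs are *fixed* if every $c_a$ is constant across states. The *variable-cost* model drops this requirement. We discard states that are impossible throughout $\mathcal P$, and then impossible outputs. By convexity, $\mathcal P$ contains a strictly positive law $p^\circ$.

A *procedure* chooses $A_i$ from an independent random seed and all earlier outputs. It then reports any measurable function $T$ of the seed and the transcript. For a given $b>0$, it must satisfy

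$$\mathbb E_p\sum_{i=1}^n c_{A_i}(U_i)\le nb\qquad\text{for every }p\in\mathcal P.\tag{1}$$

Variable costs cover pre-audit strata with unknown frequencies, since an action can be a rule that assigns a bundle to each native record.

They also cover a larger coordinate-sensing model. All native information is visible at the start. At each step the procedure picks any open record and either buys one of its hidden coordinates, at a known price, or closes it and sees its outcome. It may return to open records in any order. The menu then consists of all single-record decision trees. We always count this *interleaved* model as variable-cost, and our variable-cost guarantees include it.

We use two benchmarks, with infima over all procedures:

$$V_n^*=\inf\Big\{\sup_{p}(\mathbb E_pT-R_p)^2+\sup_p\operatorname{Var}_pT\Big\},\qquad M_n^*=\inf\,\sup_p\mathbb E_p(T-R_p)^2.\tag{2}$$

Throughout, $\varphi=(1+\sqrt5)/2$, so $\varphi^2<2.62$.

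Table 1: Worst-case ratio of program value to benchmark. The values $V_n$ and $L_n$ are defined in (5) and (9).

| Ratio | Fixed costs | Variable costs |
|---|---|---|
| $V_n/V_n^*$ | $\varphi^2$, sharp | $9$, sharp |
| $L_n/M_n^*$ | between $2$ and $\varphi^2$ | between $4$ and $9$ |
| $\limsup_n L_n/M_n^*$ in a fixed problem | $1$ | $4$, sharp |

## 3 THE EXACT BIAS–VARIANCE PRICE

### 3.1 A PROGRAM FOR A CLASS OF LAWS

The affordable audit distributions form the set

$$\mathcal Q=\Big\{q\in\Delta(\mathcal A):\ \sum_aq_a\,c_a^\top p\le b\ \text{ for all }p\in\mathcal P\Big\}.\tag{3}$$

Let $\Xi$ be the convex set of points $\xi=(q,v,\zeta)$ with $q\in\mathcal Q$, $\zeta\in\mathbb R$, and real vectors $v_a$ that vanish when $q_a=0$. Following Anonymous (2026), define the residual and the energy by

$$e_\xi=g-\zeta\mathbf 1-\sum_aC_a^\top v_a,\qquad \mathcal E_p(\xi)=\sum_{a:q_a>0}\sum_z(C_ap)(z)\frac{v_a(z)^2}{q_a}.\tag{4}$$

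Draw audits independently from $q$ and average the scores $W=\zeta+v_A(Z)/q_A$. This is a procedure in the sense of (1). Its bias is $-p^\top e_\xi$. Its variance is at most $\mathcal E_p(\xi)/n$, because $\mathbb E_p(W-\zeta)^2=\mathcal E_p(\xi)$.

Put $B(\xi)=\max_{p\in\mathcal P}|p^\top e_\xi|$ and $\mathcal E(\xi)=\max_{p\in\mathcal P}\mathcal E_p(\xi)$, and solve

$$V_n=\min_{\xi\in\Xi}\big\{B(\xi)^2+\mathcal E(\xi)/n\big\}.\tag{5}$$

The residual is affine and the energy is a sum of quadratic perspectives, so the program is convex. Appendix C shows that the minimum is attained.

For fixed costs and $\mathcal P=\Delta_N$, this is the all-laws program of Anonymous (2026, Eq. 15). For a reference envelope, each feasible point of their program (8) has $B\le\epsilon$ and $\mathcal E\le\kappa t$ in their notation. Thus $V_n$ never exceeds their bound.

### 3.2 MATCHING AN ARBITRARY PROCEDURE

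Call a pair $\alpha>1$, $\beta>0$ *sufficient* if the following holds in every problem and for every $n$. Whenever some procedure has absolute bias at most $\epsilon$ and variance at most $\sigma^2$ throughout $\mathcal P$, there is $\xi\in\Xi$ with

$$B(\xi)\le\alpha\epsilon,\qquad \mathcal E(\xi)/n\le\beta\sigma^2.\tag{6}$$

The number of records and the budget are unchanged.

**Theorem 1 (Exact price of fixed audits and linear scores).** *The pair $(\alpha,\beta)$ is sufficient if and only if*

$$\frac1\alpha+\frac1\beta\le1\quad\text{(fixed costs)},\qquad\qquad \frac1\alpha+\frac2{\sqrt\beta}\le1\quad\text{(variable costs)}.\tag{7}$$

*Necessity already holds with four states, two actions, and $\mathcal P=\Delta_4$. It persists if the energy in (6) is replaced by the actual worst-case variance of the score.*

An obstruction to (6) consists of two laws that force bias and a third that forces variance. With variable costs, a fourth law exhausts the budget. One segment of mixtures contains a share of each, and it is hard for every adaptive procedure. Condition (7) expresses that these shares sum to one. For necessity, we construct a problem in which a procedure can learn the shares and respond to them. Appendix D proves both directions.

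**Corollary 2 (Sharp optimality of the design program).** *For every problem and every $n$,*

$$V_n^*\le V_n\le\varphi^2V_n^*\quad\text{(fixed costs)},\qquad V_n^*\le V_n\le9V_n^*\quad\text{(variable costs)}.\tag{8}$$

*Neither constant can be reduced.*

The upper bounds take $(\alpha,\beta)=(\varphi,\varphi^2)$ and $(3,9)$. Another consequence follows from $\epsilon=0$ and $\alpha\to\infty$. With fixed costs, no unbiased procedure has smaller worst-case variance than the best unbiased averaged score, at any sample size.

## 4 MINIMAX MEAN-SQUARED ERROR

### 4.1 EVALUATING BIAS AND VARIANCE UNDER ONE LAW

Since $V_n^*\le2M_n^*$, Corollary 2 already implies a minimax MSE guarantee. We can avoid the extra factor of two by solving

$$L_n=\min_{\xi\in\Xi}\ \max_{p\in\mathcal P}\big\{(p^\top e_\xi)^2+\mathcal E_p(\xi)/n\big\}.\tag{9}$$

This program is convex, and $L_n\le V_n$. Its solution has MSE at most $L_n$ throughout $\mathcal P$. We use (9) to define $L_n$ for every real $n>0$, with $b$ held fixed.

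**Theorem 3 (Minimax joint design).** *For every problem and every integer $n\ge1$:*

1. *With fixed costs, $M_n^*\le L_n\le\varphi^2M_n^*$.*
2. *With variable costs, $M_n^*\le L_n\le9M_n^*$.*
3. *If costs are fixed and $L_{n/2}\le\frac43L_n$, then $L_n\le2M_n^*$, and equality can occur.*

*No averaged score with independent, identically distributed audits achieves a universal factor below two.*

The condition in part 3 says that halving the sample has a limited effect on the error, as happens when bias dominates. It can be checked before any measurement is bought.

The dual of (9) is a random law $P\in\mathcal P$ with a label $f$ satisfying $\mathbb Ef=0$ and $\mathbb Ef^2=1$. It need not reduce to two points. For fixed costs we convert it into the segment

$$p_\theta=\mathbb E\big[(w+tf^2+2\theta\sqrt{wt}\,f)P\big],\qquad w+t=1,\quad|\theta|\le1.\tag{10}$$

The weight is at least $w(1-\theta^2)$ for every value of $f$. The segment therefore stays in $\mathcal P$, and its Fisher information is bounded by a multiple of that of a Bernoulli trial. Appendix E completes the argument.

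### 4.2 LARGE SAMPLES

**Corollary 4 (Asymptotic constants).** *Fix $\mathcal P$, $g$, the menu, and $b$, with $R_p$ nonconstant on $\mathcal P$. With fixed costs, $L_n/M_n^*\to1$. With variable costs, $\limsup_nL_n/M_n^*\le4$, and four cannot be reduced.*

The target need not be identified. The factor four arises when one law makes audits expensive and another makes them noisy. A fixed design pays for both in full, whereas a mixture can give each only half its weight.

### 4.3 SOLVING THE PROGRAMS

If $\mathcal P$ has listed vertices, all inner maxima occur at those vertices, and (5) and (9) are second-order cone programs. For a reference envelope, the inner maxima in (3) and (5) are fractional knapsack problems.

For (9), write $\mathcal E_p(\xi)/n=m^\top p$ and $(p^\top e)^2=\max_s(2s\,p^\top e-s^2)$. At each $s$, the best $p$ is found by sorting $2se+m$. The order changes at most $\binom N2$ times as $s$ varies, which gives a polynomial-time separation oracle. These statements concern the listed states and actions. Both lists can be very large in the number of features.

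## 5 FAILURE REGIMES

**A pointwise residual on a restricted class.** The envelope program of Anonymous (2026) also protects against bias outside its envelope. Its value therefore admits no constant-factor comparison with minimax risk on the envelope.

Take $g(x)=\mathbf 1\{x=(1,\dots,1)\}$ on $\{-1,1\}^d$ with $d\ge2$, a uniform reference, $\kappa=2$, and single-coordinate audits. Every reconstruction is affine. The alternating sum over a two-dimensional face containing $(1,\dots,1)$ forces a residual of at least $1/4$. Their value is thus at least $1/16$, while the constant score $2^{-d}$ gives $V_n\le4^{-d}$. This is why (5) measures bias over $\mathcal P$.

**Several losses.** Our guarantees concern one risk or one risk contrast. This restriction is necessary.

**Proposition 5 (Separation for several losses).** *For every $J$ and every even $n\ge2J$, there is a fixed-cost problem with $J$ targets in which an adaptive procedure estimates each with MSE at most $4/n$. Under any independent, identically distributed audits and any estimators, some target has worst-case MSE at least $J/(4n)$.*

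The adaptive procedure first learns which targets carry probability mass. Appendix F gives the construction.

## 6 DISCUSSION

For one target, adaptation and nonlinear estimation together have a bounded value, and Theorem 1 determines it in terms of bias and variance. In particular, no pilot or validation stage that respects the budget can lower worst-case MSE below $L_n/\varphi^2$ when costs are fixed. Such stages can still help substantially under a favorable law.

The constants in Theorem 1, Corollaries 2 and 4, and part 3 of Theorem 3 are sharp. We have not determined the best constants in parts 1 and 2 of Theorem 3, which lie in $[2,\varphi^2]$ and $[4,9]$. All results use finite known channels, a convex class, and a budget in expectation.

## A RELATION TO EARLIER RESULTS

Table 2: Closest results and what is added here.

| Work | Earlier result | Added here |
|---|---|---|
| Anonymous (2026) | Convex joint design with an MSE upper bound | A converse over all procedures, with sharp bias–variance constants |
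| Low (1995) | Exact affine frontier in Gaussian noise | Exact inflation region for finite channels |
| Polyanskiy & Wu (2026) | MSE factor $7.02$ for one channel on general spaces | Factor $2.62$ on finite spaces, also against adaptive channel choice |
| Juditsky & Nemirovski (2009; 2020) | Near-optimal intervals and tests, including convex measurement design | Quadratic risk against adaptive competitors |
| Chen et al. (2024); Chen & Rakhlin (2025) | Interactive risk up to logarithmic factors | Explicit constants, attained by a fixed design under a budget |
| Rohde & Steinberger (2020) | Rates for linear functionals when a private channel is chosen | Arbitrary finite menus with costs |
| Armstrong (2022) | Asymptotic efficiency bounds for adaptive treatment assignment | Finite samples and unidentified targets |
| Tao (2026) | Exact values for a common Bernoulli mean under a hard budget | Bounds uniform over targets and convex classes, under an expected budget |

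Several tools are borrowed. The perspective parametrization is that of Anonymous (2026). Dualizing a bias–variance objective into a $\chi^2$ quantity follows Polyanskiy and Wu. Integrating the information inequality along a segment follows Low. Lemma 9 combines the weighted van Trees argument (Gill & Levit, 1995) with the binomial prior of Hodges & Lehmann (1950). The additions are the mixture segments, in particular (10), the treatment of unknown costs, and the matching extremal problem.

## B INFORMATION IN AN ADAPTIVE TRANSCRIPT

For $p\in\mathcal P$ and $D\in\mathbb R^N$ with $\mathbf 1^\top D=0$, define

$$I_a(p,D)=\sum_z\frac{(C_aD)(z)^2}{(C_ap)(z)},\qquad \iota(p,D)=\sup_{q\in\mathcal Q}\sum_{a:q_a>0}q_aI_a(p,D).\tag{11}$$

Here $0/0=0$, and a positive number divided by zero is infinite. Since $b>0$ and one action is free, $\mathcal Q$ contains a strictly positive vector. Hence $\iota$ is finite exactly when every $I_a$ is finite.

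**Lemma 6 (Additivity).** *Let $p_\theta$, $|\theta|\le1$, be an affine path in $\mathcal P$ with derivative $D'$. For every procedure and every $|\theta|<1$, there is $\bar q\in\Delta(\mathcal A)$ with $\sum_a\bar q_ac_a^\top p_\theta\le b$ such that the seed and transcript have Fisher information*

$$F(\theta)=n\sum_a\bar q_aI_a(p_\theta,D').$$

*Proof.* Attach to each record its potential outputs under all actions. The enlarged records are independent and take finitely many values. Their law $P_\theta$ is affine in $\theta$, with derivative $\dot P$ of total mass zero. At an interior $\theta$, $P_\theta(E)=0$ implies $\dot P(E)=0$.

Fix the seed. Each observation constrains one record, so the transcripts partition the sample space into boxes $E_1\times\dots\times E_n$. The likelihood score is $\sum_iS_i$, where $S_i=\dot P(E_i)/P_\theta(E_i)$. For $i\ne j$,

$$\mathbb E[S_iS_j\mid\text{seed}]=\sum_{\text{boxes}}\dot P(E_i)\dot P(E_j)\prod_{k\ne i,j}P_\theta(E_k)=0.$$

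Indeed, the sum is the total mass of a signed product measure with a factor of mass zero.

Now fix the seed and all records except $i$. Record $i$ is then examined by one action $A_i$, and $E_i$ is the event specifying its output. In the sequential model this is immediate. In the interleaved model, the next operation on record $i$ is a function of its native information and its own earlier answers, which defines a decision tree.

Thus $S_i^2$ has conditional mean $I_{A_i}(p_\theta,D')$, and the cost on record $i$ has conditional mean $c_{A_i}^\top p_\theta$. Take $\bar q_a=n^{-1}\sum_i\mathbb P_\theta(A_i=a)$ and apply (1). □

**Lemma 7 (Information under a budget).** *Let $\bar p\in\mathcal P$, $\mathbf 1^\top D=0$, and $I=n\,\iota(\bar p,D)<\infty$. There is $p_c\in\mathcal P$ with the following property. Suppose an affine path in $\mathcal P$ has derivative $rD$ and satisfies $p_\theta\ge w_\theta\bar p$ at an interior point, where $w_\theta>0$. Then every procedure satisfies*

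$$F(\theta)\le\frac{r^2I}{w_\theta}\quad\text{if costs are fixed},\qquad F(\theta)\le\frac{r^2I}{\gamma w_\theta}\quad\text{if }p_\theta\ge\gamma p_c,\ 0<\gamma\le1.\tag{12}$$

*Proof.* Write $I_a=I_a(\bar p,D)$ and $\iota=I/n$. Channels have nonnegative entries, so $I_a(p_\theta,rD)\le r^2I_a/w_\theta$. With fixed costs, the vector $\bar q$ of Lemma 6 belongs to $\mathcal Q$. This gives the first bound.

In general, the free action strictly satisfies the convex constraint $\max_p\sum_aq_ac_a^\top p\le b$. Lagrange duality gives $\lambda\ge0$ with

$$\iota=\max_{q\in\Delta(\mathcal A)}\min_{p\in\mathcal P}\sum_aq_a\{I_a-\lambda(c_a^\top p-b)\}.$$

Exchange the maximum and minimum in this bilinear problem. We obtain $p_c\in\mathcal P$ such that

$$I_a\le(\iota-\lambda b)+\lambda c_a^\top p_c\qquad\text{for every }a.$$

The free action shows that $\iota-\lambda b\ge0$. If $p_\theta\ge\gamma p_c$, then $\sum_a\bar q_ac_a^\top p_c\le b/\gamma$. Hence $\sum_a\bar q_aI_a\le\iota-\lambda b+\lambda b/\gamma\le\iota/\gamma$, which gives the second bound. □

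## C COMPACTNESS AND DUALITY

Consider a sequence in $\Xi$ along which $B$ and $\mathcal E$ are bounded. Since $C_ap^\circ>0$, we have $v_a(z)^2\le Cq_a$ for a constant $C$. This bounds $v$, and the bound on $B$ then bounds $\zeta$. A subsequence converges. Its limit has $v_a=0$ whenever $q_a=0$, so it lies in $\Xi$. The residual is continuous and every $\mathcal E_p$ is lower semicontinuous on $\Xi$. In particular, (5) and (9) have minimizers.

We use the following form of the theorem of Fan (1953). Let $K$ be compact and convex, and let $\Xi$ be convex. If a real function $\Phi(\xi,k)$ is convex in $\xi$, and concave and upper semicontinuous in $k$, then $\inf_\xi\max_k\Phi=\max_k\inf_\xi\Phi$.

**Lemma 8 (Design duality).** *Let $K\subseteq\mathcal P\times\mathbb R^N\times\mathbb R$ be compact and convex, and suppose it contains a point of the form $(p,0,0)$. For every real $n>0$,*

$$\inf_{\xi\in\Xi}\ \max_{(p,D,\tau)\in K}\Big\{2D^\top e_\xi-\tau+\frac{\mathcal E_p(\xi)}n\Big\}=\max_{\substack{(p,D,\tau)\in K\\ \mathbf 1^\top D=0}}\big\{2g^\top D-\tau-n\,\iota(p,D)\big\}.\tag{13}$$

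*Proof.* The expression on the left is finite, convex in $\xi$, and affine in $(p,D,\tau)$. Apply Fan's theorem and compute the inner infimum. Minimizing over $\zeta$ gives $-\infty$ unless $\mathbf 1^\top D=0$. For $q_a>0$,

$$\inf_{y\in\mathbb R}\Big\{-2y\,(C_aD)(z)+\frac{(C_ap)(z)\,y^2}{nq_a}\Big\}=-nq_a\frac{(C_aD)(z)^2}{(C_ap)(z)},$$

with the conventions of (11). Sum over $a,z$ and minimize over $q\in\mathcal Q$. □

## D THE EXACT INFLATION REGION

Define

$$h(t)=\sqrt{1-t}\quad\text{for fixed costs},\qquad h(t)=(1-t)/2\quad\text{for variable costs}.$$

In both cases, (7) is equivalent to $\sqrt\beta\,h(1/\alpha)\ge1$.

### D.1 Sufficiency in Theorem 1

Suppose a procedure has absolute bias at most $\epsilon$ and variance at most $\sigma^2$. Take any $p_+,p_-,\bar p\in\mathcal P$, and put

$$D=(p_+-p_-)/2,\qquad\delta=g^\top D,\qquad I=n\,\iota(\bar p,D).$$

We first show that, whenever $I<\infty$,

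$$\delta\le\alpha\epsilon+\sigma\sqrt{\beta I}.\tag{14}$$

Set $t=1/\alpha$. For fixed costs take $w=1-t$ and $\gamma=0$. For variable costs take $w=\gamma=(1-t)/2$. With $p_c$ from Lemma 7, define

$$p_\theta=\gamma p_c+w\bar p+t\Big(\frac{1+\theta}2p_++\frac{1-\theta}2p_-\Big)\in\mathcal P.$$

The derivative is $tD$, so (12) gives $F(\theta)\le t^2I/h(t)^2\le t^2\beta I$.

The mean $m(\theta)=\mathbb E_{p_\theta}T$ is a polynomial, since averaging $T$ over the seed leaves a function on a finite product space. Its derivative is the covariance of $T$ with the likelihood score. Cauchy–Schwarz gives $|m'(\theta)|\le\sigma t\sqrt{\beta I}$ for $|\theta|<1$. The bias bound gives $m(1)-m(-1)\ge2t\delta-2\epsilon$. Together these prove (14).

For $M>0$, apply Lemma 8 to

$$K=\big\{(\bar p,\ s_+p_+-s_-p_-,\ 2\alpha\epsilon(s_++s_-)):\ \bar p,p_\pm\in\mathcal P,\ s_\pm\ge0,\ s_++s_-\le M\big\}.$$

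This set is compact. It is convex because $\{(sp,s):s\ge0,\ p\in\mathcal P\}$ is a convex cone. The left side of (13) equals

$$\inf_\xi\big\{2M(B(\xi)-\alpha\epsilon)_++\mathcal E(\xi)/n\big\}.\tag{15}$$

On the right side, the zero-sum constraint forces $s_+=s_-=s/2$ for some $s\ge0$. The value is zero if $s=0$, and $-\infty$ if $s>0$ and $I=\infty$. Otherwise, by (14), it is

$$2s(\delta-\alpha\epsilon)-s^2I\le2s\sigma\sqrt{\beta I}-s^2I\le\beta\sigma^2.$$

Thus (15) is at most $\beta\sigma^2$ for every $M$. Choose $\xi_M$ within $1/M$ of this infimum and let $M\to\infty$. By Appendix C, a subsequence converges to a point satisfying (6). □

### D.2 A four-state extremal problem

Let the states be $+,-,\mathsf o,\mathsf e$, with $g=(1,-1,0,0)$ and $\mathcal P=\Delta_4$. An affine rescaling puts the loss in $[0,1]$ without changing any ratio. Write

$$t=p(+)+p(-),\qquad w=p(\mathsf o),\qquad\gamma=p(\mathsf e),$$

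so that $|R_p|\le t$.

The free action reveals the state with $+$ and $-$ merged. The paid action returns a value $Z$ as follows.

- In state $\pm$, it returns $\pm1$ with probability $\mu$, and zero otherwise.
- In state $\mathsf o$, it returns a fair sign.
- In state $\mathsf e$, it returns a separate symbol, coded as $Z=0$.

The paid action costs one in the fixed-cost version and $\mathbf 1\{u=\mathsf e\}$ in the variable-cost version. Put $\Lambda=nb\mu^2$.

**Averaged scores.** In both versions, an affordable audit distribution selects the paid action with probability $q\le b$. Let an averaged score have worst-case bias $\epsilon'$ and worst-case standard deviation $\sigma'$. Let $2d$ be the difference between its scores at the paid outputs $+1$ and $-1$.

Its means in states $+$ and $-$ differ by $2q\mu d$, so $q\mu d\ge1-\epsilon'$. Its variance in state $\mathsf o$ is at least $qd^2/n$. Therefore $q\mu|d|\le\sigma'\sqrt\Lambda$, and

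$$\epsilon'+\sigma'\sqrt\Lambda\ge1.\tag{16}$$

**A better procedure.** Fix $\epsilon\in(0,1)$ and $\Lambda>0$. Let $n=2m\to\infty$, with $b=n^{-1/2}$ and $\mu^2=\Lambda/(nb)$.

Use the free action on the first $m$ records to obtain empirical frequencies $\hat t$ and $\hat\gamma$. Set $G=1$ for fixed costs and $G=\hat\gamma+2b$ for variable costs. Apply the paid action to each remaining record independently with probability $\rho=2b/G$, which is at most one for large $n$.

The fixed-cost version spends $nb$ in expectation. For the other version, recall that $X\sim\operatorname{Bin}(m,\gamma)$ satisfies

$$\mathbb E\frac\gamma{X+1}=\frac{1-(1-\gamma)^{m+1}}{m+1}\le\frac1{m+1}.\tag{17}$$

Since $2b\ge1/m$, the expected cost is $nb\,\mathbb E[\gamma/G]\le nb$.

Let $k(t)=(1-\epsilon/t)_+$, with $k(0)=0$, and report

$$T=\frac{k(\hat t)}{m\rho\mu}\sum_{i\text{ paid}}Z_i.$$

Given the first block, $T$ has mean $k(\hat t)R_p$ and variance at most $k(\hat t)^2(w+\mu t)G/\Lambda$.

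The function $k$ takes values in $[0,1]$ and is $1/\epsilon$-Lipschitz. Each empirical frequency has variance at most $1/(4m)$. Hence, uniformly in $p$,

$$|\mathbb E_pT-R_p|\le t(1-k(t))+o(1)\le\epsilon+o(1).$$

The variance of $k(\hat t)R_p$ is also uniformly $o(1)$. Using $w\le1-t$ and $w\gamma\le(1-t)^2/4$, we obtain

$$\operatorname{Var}_pT\le\frac{H(\epsilon)^2}\Lambda+o(1),\qquad H(\epsilon)=\max_{\epsilon\le t\le1}\Big(1-\frac\epsilon t\Big)h(t).\tag{18}$$

**Choice of $\epsilon$.** Given $t_0\in(0,1)$, put $\lambda=-h'(t_0)/h(t_0)>0$ and $\epsilon=\lambda t_0^2/(1+\lambda t_0)$, which lies in $(0,t_0)$. The function maximized in (18) is a product of positive concave functions on $(\epsilon,1)$, so it is log-concave. Its logarithmic derivative at $t_0$ is $\epsilon/[t_0(t_0-\epsilon)]-\lambda=0$. Thus

$$H(\epsilon)=(1-\epsilon/t_0)\,h(t_0).\tag{19}$$

*Proof of necessity in Theorem 1.* Suppose $(\alpha,\beta)$ is sufficient, and take $t_0=1/\alpha$. Match the procedure above, apply (16), and let $n\to\infty$. By (19),

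$$1\le\alpha\epsilon+\sqrt\beta\,H(\epsilon)=\alpha\epsilon+(1-\alpha\epsilon)\sqrt\beta\,h(1/\alpha).$$

Since $\alpha\epsilon<1$, this forces $\sqrt\beta\,h(1/\alpha)\ge1$. Inequality (16) used the actual variance, which proves the last assertion of the theorem. □

*Proof of Corollary 2.* The inequalities follow from Section 3.1 and Theorem 1. For sharpness, choose $t_0$ with $h(t_0)=t_0$. This is $1/\varphi$ for fixed costs and $1/3$ for variable costs. Equation (19) gives $\epsilon+H(\epsilon)=t_0$.

Take $\Lambda=H(\epsilon)/\epsilon$. Inequality (16) and Cauchy–Schwarz give $V_n\ge1/(1+\Lambda)=\epsilon/t_0$. The procedure above gives

$$V_n^*\le\epsilon^2+H(\epsilon)^2/\Lambda+o(1)=\epsilon t_0+o(1).$$

Along this sequence of problems, $\liminf V_n/V_n^*\ge t_0^{-2}$. □

## E MEAN-SQUARED ERROR BOUNDS

### E.1 Two lemmas

**Lemma 9 (Binomial information bound).** *Suppose a procedure has $F(\theta)\le\Lambda/(1-\theta^2)$ for all $|\theta|<1$ along an affine path. Then every estimator $\hat\theta$ based on its seed and transcript satisfies*

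$$\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge(1+\sqrt\Lambda)^{-2}.$$

*Proof.* Assume the supremum is finite. For $\nu>0$, draw $\theta$ from the density $\pi\propto(1-\theta^2)^{\nu/2-1}$, under which $\mathbb E\theta^2=1/(\nu+1)$. Let $\ell_\theta$ be the transcript likelihood given the seed, and let $S_\theta$ be its score. Put

$$Y=\frac{\partial_\theta[(1-\theta^2)\pi\ell_\theta]}{\pi\ell_\theta}=-\nu\theta+(1-\theta^2)S_\theta.$$

The function $(1-\theta^2)\pi\ell_\theta$ vanishes at $\theta=\pm1$. Integration by parts and $\mathbb E_\theta S_\theta=0$ give

$$\mathbb E[(\hat\theta-\theta)Y]=\mathbb E(1-\theta^2)=\frac\nu{\nu+1},\qquad \mathbb EY^2\le\frac{\nu^2+\nu\Lambda}{\nu+1}.$$

By Cauchy–Schwarz, the Bayes risk is at least $\nu/[(\nu+1)(\nu+\Lambda)]$. Take $\nu=\sqrt\Lambda$, or let $\nu\downarrow0$ if $\Lambda=0$. □

A *labeled mixture* is a finitely supported random pair $(P,f)\in\mathcal P\times\mathbb R$ with $\mathbb Ef=0$ and $\mathbb Ef^2=1$. Write

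$$\bar p=\mathbb EP,\qquad D=\mathbb E[fP],\qquad\delta=g^\top D.$$

Then $\mathbf 1^\top D=0$ and $|D|\le(\max|f|)\,\bar p$ coordinatewise, so $\iota(\bar p,D)<\infty$.

**Lemma 10 (Value of the coupled program).** *For every real $n>0$,*

$$L_n=\max_{(P,f)}\frac{\delta^2}{1+n\,\iota(\bar p,D)}.\tag{20}$$

*Proof.* Fix a labeled mixture and $s\in\mathbb R$. The objective of (9) at any $\xi$ is at least

$$\mathbb E(P^\top e_\xi)^2+\frac{\mathcal E_{\bar p}(\xi)}n\ \ge\ 2sD^\top e_\xi-s^2+\frac{\mathcal E_{\bar p}(\xi)}n\ \ge\ 2s\delta-s^2\{1+n\,\iota(\bar p,D)\}.$$

The first step uses $y^2\ge2sfy-s^2f^2$. The second is the minimization in Lemma 8. Maximizing over $s$ proves that $L_n$ is at least the right side of (20).

For the converse, assume $L_n>0$, since otherwise there is nothing to prove. Let $M=\|g\|_\infty+1$ and

$$K=\operatorname{conv}\{(p,sp,s^2):p\in\mathcal P,\ |s|\le M\}.$$

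The left side of (13) is program (9) with $y^2$ replaced by $\max_{|s|\le M}(2sy-s^2)$. This function equals $y^2$ for $|y|\le M$ and exceeds $M^2$ otherwise. The zero score has objective below $M^2$, so the infimum is still $L_n$.

A maximizer on the right of (13) has the form $(\mathbb EP,\mathbb E[sP],\tau)$ for a finitely supported pair $(P,s)$ with $\mathbb Es=0$ and $\tau=\mathbb Es^2$. Since $L_n>0$, we have $\tau>0$. With $f=s/\sqrt\tau$,

$$L_n=2\sqrt\tau\,\delta-\tau\{1+n\,\iota(\bar p,D)\}\le\frac{\delta^2}{1+n\,\iota(\bar p,D)}.\qquad\square$$

### E.2 Proof of Theorem 3

The bound $M_n^*\le L_n$ follows from the bias and variance identities in Section 3.1. Assume $L_n>0$. Take a maximizer in (20) and put $I=n\,\iota(\bar p,D)$, so that $L_n=\delta^2/(1+I)$. Using the same mixture at another sample size gives

$$\frac{L_{rn}}{L_n}\ge\frac{1+I}{1+rI}\qquad(r>0).\tag{21}$$

**Parts 1 and 2.** Choose $w,t>0$ and $\gamma\ge0$ with $w+t+\gamma=1$. For fixed costs take $\gamma=0$ and put $\bar\gamma=1$. For variable costs take $\gamma>0$ and put $\bar\gamma=\gamma$. With $p_c$ from Lemma 7, let

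$$p_\theta=\gamma p_c+\mathbb E\big[(w+tf^2+2\theta\sqrt{wt}\,f)P\big].$$

The weight has mean $w+t$ and equals $w(1-\theta^2)+(\theta\sqrt w+\sqrt t\,f)^2$. Therefore

$$p_\theta\in\mathcal P,\qquad p_\theta\ge w(1-\theta^2)\bar p,\qquad p_\theta\ge\gamma p_c.$$

The derivative of the path is $2\sqrt{wt}\,D$. Lemma 7 gives $F(\theta)\le4tI/[\bar\gamma(1-\theta^2)]$ for every procedure. The target is affine in $\theta$ with slope $2\sqrt{wt}\,\delta$. Lemma 9 now yields

$$\frac{L_n}{M_n^*}\le\frac{\big(1+2\sqrt{tI/\bar\gamma}\big)^2}{4wt(1+I)}\le\frac{1+4t/\bar\gamma}{4wt},\tag{22}$$

where the last step is Cauchy–Schwarz.

For fixed costs take $t=(\sqrt5-1)/4$. Then $1+4t=\sqrt5$ and $4wt=\sqrt5/\varphi^2$, so the bound is $\varphi^2$. For variable costs take $(w,t,\gamma)=(1/2,1/6,1/3)$, which gives $9$.

**Part 3.** The assumption and (21) with $r=1/2$ imply $I\le1$. Use the endpoints of the fixed-cost path. Their output laws under action $a$ are

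$$r_\pm(z)=\mathbb E\big[(\sqrt w\pm\sqrt t\,f)^2(C_aP)(z)\big].$$

We have $r_+-r_-=4\sqrt{wt}\,C_aD$. Minkowski's inequality gives $\sqrt{r_+}+\sqrt{r_-}\ge2\sqrt{w\,C_a\bar p}$ coordinatewise. Hence

$$\eta_a:=1-\sum_z\sqrt{r_+(z)r_-(z)}=\frac12\sum_z\Big(\sqrt{r_+(z)}-\sqrt{r_-(z)}\Big)^2\le2t\,I_a(\bar p,D).$$

Let $\rho_i$ be the Hellinger affinity between the two laws of the seed and the first $i$ outputs. The decrement $\rho_{i-1}-\rho_i$ is the integral of $\eta_{A_i}$ against the geometric mean of the two history laws. Bound the geometric mean by the arithmetic mean. Under either law, the average action distribution lies in $\mathcal Q$. Summing over $i$ gives $\rho_n\ge1-2tI$.

Let $R_\pm$ be the two targets. Integrate $|R_+-R_-|\le|T-R_+|+|T-R_-|$ against the geometric mean of the full laws. Cauchy–Schwarz gives

$$|R_+-R_-|\,\rho_n\le2\max_\pm\big\{\mathbb E_\pm(T-R_\pm)^2\big\}^{1/2}.$$

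Take $2t=1-1/\sqrt2$, so that $4wt=1/2$. Since $|R_+-R_-|=4\sqrt{wt}\,|\delta|$,

$$M_n^*\ge\frac{\delta^2}2(1-2tI)^2=\frac{L_n}2\,(1+I)(1-2tI)^2.$$

The function $(1+I)(1-2tI)^2$ is log-concave on $[0,1]$ and equals one at both endpoints. It is therefore at least one, and $L_n\le2M_n^*$.

**Sharpness.** Take states $\pm1$, $g(u)=u$, $\mathcal P=\Delta_2$, and $b=1/n$. The free action reveals nothing, and a unit-cost action reveals the state.

For real $m>0$, the uniform mixture of the two point masses, labeled by their signs, gives $L_m\ge1/(1+mb)$. Audit probability $b$, $\zeta=0$, and $v(\pm1)=\pm mb/(1+mb)$ attain this value. Thus $L_n=1/2$ and $L_{n/2}=2/3$. Auditing the first record and reporting $U_1/2$ has constant MSE $1/4$, so equality holds in part 3.

Finally, consider any averaged score in this problem with audit probability $q\le1/n$. If $q=0$, its worst-case MSE is at least one. Otherwise let $2k$ be the difference of its means in the two states. Its single-record variance in state $u$ is $q(1-q)\{W(u)-W(\emptyset)\}^2$, and $q\{W(1)-W(-1)\}=2k$. Its MSE, averaged over the two states, is therefore at least

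$$(1-k)^2+\frac{(1-q)k^2}{nq}\ge(1-k)^2+\frac{n-1}nk^2\ge\frac{n-1}{2n-1}.$$

This tends to $1/2$, while $M_n^*=1/4$. □

### E.3 Proof of Corollary 4

Since $R_p$ is nonconstant, (20) gives $L_n>0$. Let $I_n$ be the value of $I$ in Appendix E.2. Let $\epsilon_\infty$ be the minimum of $\max_p|p^\top e_\xi|$ over unrestricted $(v,\zeta)$. It is attained, being a distance to a subspace in the finite-dimensional space of affine functions on $\mathcal P$.

If $\epsilon_\infty>0$, then $L_n$ decreases to a positive limit, so $L_{n/2}/L_n\to1$. Equation (21) forces $I_n\to0$. The middle expression in (22) tends to $1/(4wt)$, which can be made arbitrarily close to one in either cost model.

If $\epsilon_\infty=0$, combine an exact reconstruction with a strictly positive $q\in\mathcal Q$. This shows that $nL_n$ is bounded. It is also positive and nondecreasing, so $L_{2n}/L_n\to1/2$. Equation (21) forces $I_n\to\infty$. The middle expression in (22) tends to $1/(w\bar\gamma)$. Its infimum is one for fixed costs and four for variable costs.

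For sharpness, use the variable-cost problem of Appendix D.2 with $\mu=1$ and fixed $b\in(0,1)$. The solution of (9) has bias and standard deviation at most $\sqrt{L_n}$. Hence (16) gives $L_n\ge(1+\sqrt{nb})^{-2}$.

Estimate $\gamma$ from $m=\lceil\sqrt n\rceil$ free observations, and audit the other records with probability $b/(\hat\gamma+b)$. By (17), this meets the budget once $m\ge1/b$. The inverse-probability average of $Z$ is unbiased, with variance at most

$$\frac{(1-\gamma)(\gamma+b)}{b(n-m)}\le\frac{(1+b)^2}{4b(n-m)}.$$

Thus $\liminf_nL_n/M_n^*\ge4/(1+b)^2$, which approaches four as $b\downarrow0$. □

## F SEVERAL LOSSES

*Proof of Proposition 5.* Let the state be $(x,y)\in\{-1,1\}^J\times[J]$, let $\mathcal P$ be the full simplex, and put $g_j=\mathbf 1\{y=j\}x_j$. Every action, including the free one, reveals $y$ after it is chosen. Action $j$ also reveals $x_j$ at unit cost. Take $b=1$ and $n=2m$.

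Use the first $m$ records to count the occurrences $N_j$ of outcome $j$. On each remaining record, choose action $j$ with probability $(N_j+1)/(m+J)$. The inverse-probability estimate of target $j$ is conditionally unbiased. By (17) and $m\ge J$, its MSE is at most

$$\frac{m+J}m\,\mathbb E\frac{\mathbb P(y=j)}{N_j+1}\le\frac{m+J}{m(m+1)}\le\frac4n.$$

Any fixed audit distribution has $q_j\le1/J$ for some $j$. Let $y=j$ surely, let $x_j$ have mean $\theta$, and hold the other coordinates constant. Then $F(\theta)\le(n/J)/(1-\theta^2)$. Lemma 9 gives worst-case MSE at least $(1+\sqrt{n/J})^{-2}\ge J/(4n)$. □
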